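# Which Curves Are Central Paths?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central path of a linear program is an arc of a real algebraic curve. We ask which curves arise in this way. It is known that the curve must be dividing: its real points disconnect its Riemann surface. We prove that every smooth dividing curve defined over $\mathbb Q$ is isomorphic to the Zariski closure of the central path of a linear program with real coefficients. If the logarithmic barrier may carry positive real weights, then every smooth dividing real curve of genus $g$ occurs, in a polytope of dimension $7g+4$. Without weights, the curves that occur are dense among the dividing curves of each genus.

## 1. Introduction

A real matrix $A$ with $n$ columns and real vectors $\mathbf b,\mathbf c$ specify the linear program

$$\text{Maximize } \mathbf c^T\mathbf x \ \text{ over } \ P=\{\mathbf x\in\mathbb R^n : A\mathbf x=\mathbf b,\ \mathbf x\ge 0\}. \tag{1}$$

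Throughout, $P$ is bounded and contains a strictly positive vector, and $\mathbf c^T\mathbf x$ is not constant on $P$. Given weights $w_1,\dots,w_n>0$ and a parameter $\mu>0$, let $\mathbf x^*(\mu)$ be the unique maximizer on $P$ of

$$\mathbf c^T\mathbf x+\mu\sum_{i=1}^n w_i\log x_i. \tag{2}$$

These points form a *weighted central path*. The *ordinary central path* is the case $w_1=\dots=w_n=1$. The map $\mu\mapsto\mathbf x^*(\mu)$ is analytic and semialgebraic, and $\mathbf c^T\mathbf x$ is not constant along it. Hence the Zariski closure of the path, which we always take in $\mathbb P^n$, is an irreducible curve.

The study of this curve was begun by Bayer and Lagarias [2]. For generic $\mathbf b$ and $\mathbf c$, its ideal, degree and arithmetic genus were found by De Loera, Sturmfels and Vinzant [3, 4]. Special data give other curves. In the transportation example of [3, §2], one cost vector makes the expected quintic reducible, and the central path is a line segment. This suggests an inverse problem: *which curves occur when the data are arbitrary?*

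There is one known restriction. By a *real curve* we mean a smooth, projective, geometrically irreducible curve $C$ over $\mathbb R$. It is *dividing* if $C(\mathbb C)\setminus C(\mathbb R)$ is disconnected. The following is a form of Varchenko's reality theorem [12]; see also [4, Proposition 4] and [9, Corollary 1.5].

**Theorem 1.** *The normalization $C$ of the Zariski closure of any weighted central path is dividing.*

*Proof.* Let $\mathcal L$ be the span of $\mathbf c$ and the rows of $A$. The vector $(w_1/x_1,\dots,w_n/x_n)$ lies in $\mathcal L$ along the path, so it lies in $\mathcal L\otimes\mathbb C$ at all but finitely many points of $C(\mathbb C)$. If $\mathbf c^T\mathbf x$ is real at such a point, then $\operatorname{Im}\mathbf x$ is orthogonal to $\mathcal L$, and

$$0=\operatorname{Im}\sum_i \frac{w_i\operatorname{Im}x_i}{x_i}=-\sum_i \frac{w_i(\operatorname{Im}x_i)^2}{|x_i|^2}.$$

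Thus $\mathbf x$ is real. So the sign of $\operatorname{Im}\mathbf c^T\mathbf x$ disconnects the complement of a finite set in $C(\mathbb C)\setminus C(\mathbb R)$. A finite set cannot disconnect a connected surface. ∎

For example, the elliptic curve $y^2=x^3+x$ and the Fermat quartic $x^4+y^4=1$ never occur. Ahlfors [1] showed that every dividing curve carries a function that is real exactly at the real points. Kummer and Shaw [8] showed that its complete embeddings of large degree are hyperbolic. Hyperbolic plane curves come from semidefinite programming, by the theorem of Helton and Vinnikov [7]. None of these results produces a linear program, and we know of no earlier converse to Theorem 1.

Our main result, Theorem 9, is such a converse. Every dividing real curve is isomorphic to the Zariski closure of a weighted central path. If the curve is defined over $\mathbb Q$, as $y^2=x^3-x$ is, then an ordinary central path suffices. Section 2 shows the mechanism in an example. Section 3 reduces the problem to finding a positive linear relation among residues, and Sections 4 and 5 prove that one exists. Section 6 contains the theorem and its consequences.

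## 2. A Hyperbola in a Quadrilateral

Let us maximize $u$ over all $(u,v)\in\mathbb R^2$ at which the six forms

$$v-u,\quad v+u,\quad 1-v,\quad 1+v,\quad 1+u-v,\quad 1+u+v$$

are non-negative. Taking these forms as $x_1,\dots,x_6$ gives a program (1). Its feasible region is the quadrilateral with vertices $(0,0)$, $(1,1)$, $(0,1)$, $(-\frac12,\frac12)$. With $q=u^2+u+1$, the product $F$ of the six forms satisfies

$$F=v^6-2qv^4+q^2v^2-u^2(u+1)^2,\qquad \partial F/\partial v=2v\,(v^2-q)\,(3v^2-q).$$

The ordinary central path lies on the quintic $\partial F/\partial v=0$. Only the last factor vanishes inside the quadrilateral, so the path is an arc of the hyperbola $3v^2=q$.

We can verify this without factoring. The claim is that

$$\frac1{v-u}+\frac1{v+u}+\frac1{v-1}+\frac1{v+1}+\frac1{v-u-1}+\frac1{v+u+1}$$

vanishes on the hyperbola. This function is zero at the two points at infinity, so it suffices to check that it has no poles. The six lines meet the hyperbola in the six points $(1,\pm1)$, $(-2,\pm1)$, $(-\frac12,\pm\frac12)$, and each point lies on two lines. At $(1,1)$ the hyperbola has slope $\frac12$. Hence $1/(v-u)$ and $1/(v-1)$ have residues $-2$ and $2$ in the coordinate $u$. The residues cancel at the other five points as well.

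For a given curve in $\mathbb R^m$, each intersection point with a constraint hyperplane imposes $m-1$ such conditions, while each hyperplane contributes only one weight. We therefore want many hyperplanes that meet the curve in few points altogether. We obtain them by re-embedding the curve with quartic forms: $s$ linear forms have about $s^4/24$ products of degree four, but only $O(s)$ zeros on the curve. The difficulty is to cancel the residues with *positive* weights.

## 3. Residues of Hyperplane Sections

In Sections 3–5, the field $K$ is $\mathbb Q$ or $\mathbb R$, and $C$ is a smooth projective curve over $K$ such that every connected component of $C_{\mathbb R}$ is a dividing real curve.

A set *positively spans* a finite-dimensional real vector space if every vector is a non-negative combination of its elements. Equivalently, no non-zero linear functional is non-negative on the set. A finite subset then has the same property, and keeps it under small perturbations.

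For $K=\mathbb Q$ we need the following case of a theorem of Moret-Bailly [10, Théorème 1.3].

**(MB)** *Let $X$ be a smooth, geometrically irreducible, quasi-projective variety over a totally real number field $F$. For each embedding $\sigma:F\to\mathbb R$ fix a non-empty open set $O_\sigma\subset X_\sigma(\mathbb R)$. Then $X$ has a point over a totally real finite extension $F'$ of $F$ such that, for each $\sigma$, every embedding $F'\to\mathbb R$ extending $\sigma$ sends this point into $O_\sigma$.*

Our first lemma is a variant of Ahlfors' theorem [1], proved by the classical residue argument.

**Lemma 2.** *There is a morphism $f:C\to\mathbb P^1$ over $K$ with $f^{-1}(\mathbb P^1(\mathbb R))=C(\mathbb R)$ whose degree on each component of $C_{\mathbb R}$ of genus $g$ is at least $2g+1$. If $K=\mathbb R$, these degrees can be taken to equal $2g+1$.*

*Proof.* Consider one component, and choose one half $C^+$ of its non-real locus. At each real point $p$ take a real local coordinate $z_p$ with $\operatorname{Im}z_p>0$ on $C^+$. A real holomorphic differential $\omega\neq0$ integrates to zero over $\partial C^+$, so $(\omega/dz_p)(p)$ takes both signs as $p$ varies. Thus the functionals $\omega\mapsto(\omega/dz_p)(p)$ positively span a space of dimension $g$. By Steinitz's theorem, $2g$ of them suffice.

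Choose a set $D$ of real points, with $2g+1$ on each component, whose functionals positively span. We may perturb and enlarge $D$. So, if $K=\mathbb Q$, then (MB) lets us assume that $D$ is a Galois-stable set of real algebraic points.

On each component there are $\rho_p>0$ with $\sum_{p\in D}\rho_p(\omega/dz_p)(p)=0$ for all $\omega$. Hence some real $f\in H^0(\mathcal O(D))$ has the principal parts $-\rho_p/z_p$. Positivity of the $\rho_p$ is an open condition on $f$, so we can take $f$ over $K$. The minimum principle gives $\operatorname{Im}f>0$ on $C^+$, and by conjugation $\operatorname{Im}f<0$ on the other half. ∎

Fix such an $f$, of total degree $k$. Put $M=f^*\mathcal O(1)$ and write $f=f_1/f_0$ with $f_0,f_1\in H^0(C,M)$. Let $V_r=H^0(C_{\mathbb R},M^r)$. We write $V_r(-p)$ and $V_r(-2p)$ for the sections that vanish at $p$ to order at least one and two. By the degree bound, $M$ is very ample and $H^1(M)=0$. By the theorem of Castelnuovo and Mumford [11], $V_r$ is spanned by products of $r$ elements of $V_1$.

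The map $f$ is unramified at real points, since otherwise it would take real values at nearby non-real points. Near a real point we trivialize $M$ so that

$$f_0=\cos\phi,\qquad f_1=\sin\phi.$$

Then $\phi:C(\mathbb R)\to\mathbb R/\pi\mathbb Z$ is a covering with $k$ sheets. Sections become locally functions of $\phi$, and a prime denotes $d/d\phi$. The trivialization is unique up to a sign, which will not matter. The word *fiber* always refers to $f$.

Let $T\subset V_4$ be spanned by $t_0=\operatorname{Im}(f_0+if_1)^4=\sin4\phi$ and $t_1=\operatorname{Re}(f_0+if_1)^4=\cos4\phi$. The ratio $t_1/t_0$ will be the cost function. No non-zero element of $T$ has a double real zero, so

$$V_4=T\oplus V_4(-2p)\qquad\text{for all } p\in C(\mathbb R). \tag{3}$$

Put $N=V_4/T$, and write $\bar\ell$ for the class of $\ell\in V_4$. We identify $N^*$ with the functionals on $V_4$ that vanish on $T$. Call $\ell$ *split* if all its zeros are real and simple. Its *residue* is

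$$\operatorname{res}(\ell)=\sum_{\ell(p)=0}\frac{\bar\ell}{\ell'(p)}\,[p]\ \in\ \bigoplus_{p\in C(\mathbb R)}N.$$

This is unchanged when $\ell$ is scaled. The bundle $M^{-4}$ has no non-zero regular section. Hence, for split sections $\ell_i$,

$$\sum_i w_i\operatorname{res}(\ell_i)=0\quad\Longleftrightarrow\quad\sum_i w_i\,\bar\ell_i\otimes\ell_i^{-1}=0, \tag{4}$$

where the right side is an $N$-valued rational section of $M^{-4}$.

**Lemma 3.** *Suppose that split sections $\ell_1,\dots,\ell_s$ span $V_4$ and satisfy (4) with all $w_i>0$. Then each component $C_0$ of $C_{\mathbb R}$ is isomorphic to the Zariski closure of a weighted central path in a polytope of dimension $\dim V_4-1$. If the $w_i$ are rational, then $C_0$ is also isomorphic to the Zariski closure of the ordinary central path of a program with no redundant inequality.*

*Proof.* We work in the affine space $\{y\in V_4^*:y(t_0)=1\}$ with the cost function $t=y(t_1)$. The map $p\mapsto y_p$, where $y_p(\ell)=\ell(p)/t_0(p)$, extends to an embedding of $C_0$ in the projective closure of this space.

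Fix $p_0\in C_0(\mathbb R)$ at which neither $t_0$ nor any $\ell_i$ vanishes. Change the signs of the $\ell_i$ so that $y_{p_0}(\ell_i)>0$. Choose $\alpha<t(y_{p_0})<\beta$, and define $P$ by

$$y(\ell_1)\ge0,\ \dots,\ y(\ell_s)\ge0,\qquad t-\alpha\ge0,\qquad \beta-t\ge0.$$

Give the last two inequalities weight one. The $s+2$ slacks serve as the coordinates in (1).

A recession direction $e$ of $P$ lies in $N^*$ and has $e(\ell_i)\ge0$. By (4) we have $\sum w_i e(\ell_i)/y_{p_0}(\ell_i)=0$. So all $e(\ell_i)$ vanish and $e=0$. Thus $P$ is bounded.

For real $p$ near $p_0$, equation (4) says that the differential of the weighted sum of logarithms at $y_p$ vanishes on $N^*$. It therefore equals $-\lambda(p)\,dt$ for a continuous function $\lambda$. Taking $\beta$ close to $t(y_{p_0})$ makes $\lambda(p_0)>0$. Then $y_p$ is the point of the weighted central path with $\mu=1/\lambda(p)$, for all $p$ near $p_0$. The Zariski closure of the path is an irreducible curve containing an arc of $C_0$, so it equals $C_0$.

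If the weights are rational, scale them to integers $w_i\ge2$. Replace each variable $x_i$ by a sum of $w_i$ non-negative variables $x_{ij}$. By symmetry, the ordinary central path of the new program is $x_{ij}=x_i^*(\mu)/w_i$. No inequality $x_{ij}\ge0$ is redundant, since $x_{ij}$ can be decreased indefinitely while another $x_{ij'}$ is increased. ∎

## 4. Products of Four Sections

Choose a complement to the span of $f_0,f_1$ in $V_1$. Let $B$ be an open ball about the origin in that complement, so small that $|\xi|,|\xi'|<1/10$ on $C(\mathbb R)$ for $\xi\in B$. The sections

$$h=\rho\,\bigl(\sin(\phi-\theta)+\xi\bigr),\qquad \rho>0,\quad\theta\in\mathbb R/2\pi\mathbb Z,\quad\xi\in B,$$

form a connected open set $U\subset V_1$. Each $h\in U$ changes sign on each of the $k$ sheets over the arc $|\phi-\theta|<\pi/12$. Hence it has exactly $k$ zeros, all real and simple, and they depend analytically on $h$.

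We call $\theta$ the *angle* of $h$. The *rotation* $h^\tau$ is obtained by adding $\tau$ to the angle. At a zero of $h^\tau$ we have $\partial_\phi h^\tau\cdot\partial_\tau h^\tau<0$. So, as $\tau$ grows, all zeros move with positive speed to the *right*, meaning in the direction of increasing $\phi$.

For $p\in C(\mathbb R)$, the section $m_p=\sin(\phi-\phi(p))\in U$ cuts out the fiber through $p$. Let $U^\circ$ be the set of $h\in U$ whose zeros lie in $k$ distinct fibers. It is defined in $U$ by $\Delta(h)\neq0$, where the polynomial $\Delta$ is the discriminant of the norm of $h$ under $f$.

**Lemma 4.** *Let $p\in C(\mathbb R)$.*

*(a) For any finite set of real points other than $p$, the sections in $U^\circ\cap V_1(-p)$ with no zero in that set are dense in $U\cap V_1(-p)$. Also, $U^\circ$ is dense in $U$.*

*(b) If $h_1,h_2\in U$ have $p$ as their only common zero, then $h_1V_2+h_2V_2=V_3(-p)$. If this hypothesis holds for each pair among $h_1,h_2,h_3\in U$, then*

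$$h_1h_2V_2+h_1h_3V_2+h_2h_3V_2=V_4(-2p).$$

*Proof.* (a) Since $M$ is very ample, vanishing at another point is a proper linear condition on $V_1(-p)$. It remains to show that $\Delta$ is not identically zero on $V_1(-p)$.

Trivialize $M$ so that $\cos(\phi-\phi(p))$ equals $1$ on the fiber through $p$. By very ampleness, some $\xi\in V_1$ takes distinct values at the points $q$ of this fiber. Subtracting a multiple of the cosine gives $\xi(p)=0$. The zeros of $m_p+\epsilon\xi$ lie at $\phi=\phi(p)-\epsilon\xi(q)+O(\epsilon^2)$, hence in distinct fibers for small $\epsilon\ne0$.

(b) As $H^1(M)=0$, sections in $V_2$ take arbitrary values at the zeros of any $h\in U$. From a section in $V_3(-p)$ we can thus subtract an element of $h_1V_2$ to make it vanish at all zeros of $h_2$. This proves the first claim. From a section in $V_4(-2p)$ we can likewise subtract an element of $h_1h_2V_2$ to make it divisible by $h_3$. The quotient lies in $V_3(-p)$, and the first claim applies. ∎

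A linear functional on $\bigoplus_pN$ is an arbitrary function $e:C(\mathbb R)\to N^*$. It acts on residues by

$$\langle e,\operatorname{res}(\ell)\rangle=\sum_{\ell(p)=0}\frac{e(p)(\ell)}{\ell'(p)}.$$

Let $\Omega\subset U^4$ be the open set of quadruples whose angles satisfy $|\theta_j-\theta-j\pi/4|<\pi/24$ for some $\theta$ and $j=1,\dots,4$. It is preserved by simultaneous rotation. No fiber contains zeros of two members of such a quadruple, so their product is split.

**Lemma 5.** *Let $(h_1,\dots,h_4)\in\Omega$ and $\ell^\tau=h_1^\tau h_2^\tau h_3^\tau h_4^\tau$. Every bounded Borel function $e$ satisfies*

$$\int_0^{2\pi}\langle e,\operatorname{res}(\ell^\tau)\rangle\,d\tau=0.$$

*Proof.* On the compact curve $\{(\tau,p):\ell^\tau(p)=0\}$ we have $d\phi/d\tau=-\partial_\tau\ell^\tau/\partial_\phi\ell^\tau>0$. Changing the variable from $\tau$ to $\phi$ turns the integral into

$$-\int_{C(\mathbb R)}\ \sum_{\tau:\,\ell^\tau(p)=0}\frac{e(p)(\ell^\tau)}{\partial_\tau\ell^\tau(p)}\ d\phi .$$

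Fix $p$. Then $\ell^\tau(p)$ is a trigonometric polynomial in $\tau$ of degree four, with eight simple real zeros modulo $2\pi$. The two Fourier coefficients of order four of the section $\ell^\tau$ are multiples of $(f_0\pm if_1)^4$, and $e(p)$ annihilates these. Hence $e(p)(\ell^\tau)$ has degree at most three.

The quotient $e(p)(\ell^\tau)/\ell^\tau(p)$ therefore tends to zero as $\operatorname{Im}\tau\to\pm\infty$. So its residues in a period strip add up to zero. Their sum is the integrand above. ∎

For $h\in U^\circ$, let $Z(h)$ be the union of the $k$ fibers through its zeros. Let $N(h)\subset\bigoplus_{q\in Z(h)}N$ consist of the vectors whose entry at $q$ lies in the image of $m_qV_3$ whenever $h(q)\neq0$. That image has dimension $\dim V_3-1$, because $T\cap m_qV_3$ is spanned by $\sin 4(\phi-\phi(q))$. Thus the spaces $N(h)$ form a continuous vector bundle on $U^\circ$.

Call $\mathbf h=(h_1,h_2,h_3,h_4)\in(U^\circ)^4$ *admissible* if the four sets $Z(h_j)$ are disjoint. Such quadruples are open and dense in $U^4$. We put

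$$r_1(\mathbf h)=\operatorname{res}(h_1h_2h_3h_4),\qquad r_2(\mathbf h)=\sum_{h_1(p)=0}\operatorname{res}(m_ph_2h_3h_4). \tag{5}$$

Both vectors lie in $N(h_1)\oplus\dots\oplus N(h_4)$. We call their components in $N(h_1)$ the two *heads* of $\mathbf h$. With $Q=h_2h_3h_4$, the heads are

$$\sum_{h_1(p)=0}\frac{\overline{h_1Q}}{h_1'(p)\,Q(p)}\,[p]\qquad\text{and}\qquad\sum_{q\in Z(h_1)}\frac{\overline{m_qQ}}{Q(q)}\,[q]. \tag{6}$$

We fix an open set $G$, with compact closure in $U^\circ$, such that every real point is a zero of some member of $G$. It exists by Lemma 4(a) and the compactness of $C(\mathbb R)$.

**Lemma 6.** *For each $h\in U^\circ$, the heads of the admissible quadruples $(h,h_2,h_3,h_4)$ with $h_2,h_3,h_4\in G$ positively span $N(h)$.*

*Proof.* Let $e:Z(h)\to N^*$ be non-negative on these heads. We must show that it vanishes on $N(h)$.

Fix $q\in Z(h)$. By Lemma 4(a), some $u\in G$ has $q$ as its only zero in $Z(h)$. Take $h_3,h_4\in G$ such that $Z(h_3)$, $Z(h_4)$ and $Z(h)\cup Z(u)$ are disjoint. These pairs form a non-empty open set, so the products $h_3h_4$ span $V_2$.

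Put $h_2=u+\epsilon\eta$, where $\eta\in V_1$ and $\eta(q)=1$. The quadruple is admissible for small $\epsilon\neq0$. As $\epsilon\to0$, the terms of (6) at points other than $q$ stay bounded. The denominator at $q$ is a non-zero constant times $\epsilon$, and $\epsilon$ may have either sign. Hence $e(q)$ vanishes on $m_quV_2$. If $h(q)=0$, it also vanishes on $huV_2$.

Repeat this with a second section whose only common zero with $u$ is $q$. Lemma 4(b) shows that $e(q)$ vanishes on $m_qV_3(-q)$. It also annihilates $\sin4(\phi-\phi(q))$, which is $m_q$ times a section that is non-zero at $q$. So $e(q)$ vanishes on $m_qV_3$. If $h(q)=0$, then Lemma 4(b) for $h,m_q,u$ and equation (3) give $e(q)=0$. ∎

## 5. The Cone of Residues

Let $\mathcal H$ be the set of sections in $U^\circ$ that are defined over $K$. It is dense in $U^\circ$. Let $\Sigma$ be the cone of finite non-negative combinations of the vectors (5), where $\mathbf h$ runs over the admissible quadruples in $\mathcal H^4$. We shall prove that $\Sigma$ is a linear space.

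Since positive spanning survives perturbation, Lemma 6 has the following uniform version.

**(U)** *For each $h\in U^\circ$ there are finitely many triples in $(G\cap\mathcal H)^3$ with this property: they complete every $\tilde h$ near $h$ to admissible quadruples, and the convex hull of the heads contains a ball about $0$ in $N(\tilde h)$ whose radius is independent of $\tilde h$.*

In the next lemma no regularity of $e$ is assumed. The proof derives it by letting zeros of different factors collide.

**Lemma 7.** *If a function $e:C(\mathbb R)\to N^*$ is non-negative on $\Sigma$, then it vanishes on $\Sigma$.*

*Proof. Step 1: Local bounds.* Fix $h\in U^\circ$ and the triples from (U). Consider the inequalities $\langle e,r_i(\tilde h,h_2,h_3,h_4)\rangle\ge0$ for $\tilde h\in\mathcal H$ near $h$. The terms outside the head involve $e$ only at finitely many fixed points, so they are bounded. Hence $e$ is bounded below on the heads. By (U), the restrictions of $e$ to the spaces $N(\tilde h)$ are uniformly bounded.

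*Step 2: Limits from the right.* An *approach* to a real point $p$ consists of sections $h_\nu\in\mathcal H$ that converge in $U^\circ$, together with zeros $p_\nu$ of $h_\nu$ that tend to $p$ strictly from the right. Every $h\in U^\circ$ is a limit of sections in $\mathcal H$ all of whose zeros converge in this manner: rotate $h$ slightly and then approximate. We call this *approximating $h$ from the right*.

We claim that $e(p_\nu)$ has a limit $e^+(p)$ that does not depend on the approach. By Step 1, it suffices to consider two approaches $(h_\nu,p_\nu)$ and $(\tilde h_\nu,\tilde p_\nu)$ with $e(p_\nu)\to a$ and $e(\tilde p_\nu)\to\tilde a$, and to prove $a=\tilde a$.

Let $h$ and $\tilde h$ be the limiting sections. By Lemma 4(a) we can compare both approaches with a third one in general position. So we may assume that $Z(h)\cap Z(\tilde h)$ is just the fiber through $p$. By passing to subsequences separately, we can give $\epsilon_\nu=\phi(p_\nu)-\phi(\tilde p_\nu)$ whichever constant sign we like.

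Fix $h_3,h_4\in\mathcal H$ such that $Z(h_3)$, $Z(h_4)$ and $Z(h)\cup Z(\tilde h)$ are disjoint. For large $\nu$, the functional $e$ is non-negative on

$$r_1(h_\nu,\tilde h_\nu,h_3,h_4),\qquad r_2(h_\nu,\tilde h_\nu,h_3,h_4),\qquad r_2(\tilde h_\nu,h_\nu,h_3,h_4).$$

In each of these vectors, exactly one split section acquires a double zero in the limit. It is $u_\nu v_\nu h_3h_4$, where $(u_\nu,v_\nu)$ equals $(h_\nu,\tilde h_\nu)$, $(m_{p_\nu},\tilde h_\nu)$ and $(h_\nu,m_{\tilde p_\nu})$ respectively. Apart from its two terms at $p_\nu$ and $\tilde p_\nu$, all terms in the pairing with $e$ are bounded, by Step 1.

Let $u,v$ be the limits of $u_\nu,v_\nu$. Then $v_\nu(p_\nu)/\epsilon_\nu\to v'(p)$ and $u_\nu(\tilde p_\nu)/\epsilon_\nu\to-u'(p)$. So $\epsilon_\nu$ times the pairing converges to

$$\frac{(a-\tilde a)(u\,v\,h_3h_4)}{u'(p)\,v'(p)\,h_3(p)\,h_4(p)}.$$

Since $\epsilon_\nu$ may have either sign, this number is zero. The products $h_3h_4$ span $V_2$. By Lemma 4(b) for $h,\tilde h,m_p$, the functional $a-\tilde a$ vanishes on $V_4(-2p)$. Now (3) gives $a=\tilde a$, as claimed.

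The function $e^+$ is bounded, by Step 1 and the compactness of $\overline G$. It is also continuous from the right. Indeed, let $p_\nu\to p$ from the right, and pick $h\in U^\circ$ with $h(p)=0$. Small rotations of $h$ vanish at the $p_\nu$. Approximating these closely from the right yields an approach $(h_\nu,q_\nu)$ to $p$ with $e(q_\nu)-e^+(p_\nu)\to0$. Hence $e^+(p_\nu)\to e^+(p)$. In particular, $e^+$ is a Borel function.

*Step 3: Vanishing on an open set.* Approximation from the right shows that $\langle e^+,r_1(\mathbf h)\rangle\ge0$ for every admissible $\mathbf h$.

Let $\mathbf h\in\Omega\cap(U^\circ)^4$. Each $\Delta(h_j^\tau)$ is a non-zero trigonometric polynomial in $\tau$, so all but finitely many rotations of $\mathbf h$ are admissible. The integrand of Lemma 5 for $e^+$ is thus non-negative off a finite set. It is continuous from the right and has integral zero, so it vanishes identically. Hence

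$$\langle e^+,\operatorname{res}(h_1h_2h_3h_4)\rangle=0\qquad\text{on }\ \Omega\cap(U^\circ)^4. \tag{7}$$

*Step 4: The function $e^+$ is real analytic.* Let $h$ vary in a small neighborhood of a section $h_0\in U^\circ$, and let $p_1,\dots,p_k$ be its zeros. With $Q=h_2h_3h_4$, put

$$R_h(h_2,h_3,h_4)=\sum_{i=1}^k\frac{e^+(p_i)(hQ)}{h'(p_i)}\prod_{j\neq i}Q(p_j).$$

This is a polynomial of degree at most $3k$ on $V_1^3$. By (7), there is a non-empty open set of triples, independent of $h$, on which

$$R_h=-\prod_{j=1}^kQ(p_j)\sum_{Q(q)=0}\frac{e^+(q)(hQ)}{h(q)\,Q'(q)}.$$

For a fixed triple the right side is analytic in $h$, because the points $q$ do not move. By interpolation, all coefficients of $R_h$ are analytic in $h$.

Now let $p_0$ be a zero of $h_0$. Take $u_0\in U^\circ$ whose only common zero with $h_0$ is $p_0$, and take $h_3,h_4\in V_1$ with no zero in common with $h_0$. For $p$ near $p_0$, let $h_p$ and $u_p$ be the small rotations of $h_0$ and $u_0$ that vanish at $p$. They depend analytically on $p$. Only the summand at $p$ survives in $R_{h_p}(u_p,h_3,h_4)$. Therefore

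$$p\ \mapsto\ e^+(p)(h_pu_ph_3h_4)$$

is analytic near $p_0$.

For fixed $p_0$, the possible sections $h_0u_0h_3h_4$ span $V_4(-2p_0)$, by Lemma 4. So finitely many of the families $h_pu_ph_3h_4$, together with $t_0$ and $t_1$, form an analytically varying basis of $V_4$. The values of $e^+$ on this basis are analytic. Hence $e^+$ is analytic.

*Step 5: Conclusion.* Multiply the left side of (7) by $\prod_{i\ne j}\prod_{h_i(p)=0}h_j(p)^2$ to clear denominators. The result is an analytic function on the connected set $U^4$ that vanishes on an open subset. Hence $e^+$ annihilates the residue of every split product of four sections in $U$. In particular, $e^+$ vanishes on $\Sigma$, and $e-e^+$ is non-negative on $\Sigma$.

Fix $h\in\mathcal H$ and an admissible quadruple $(h,h_2,h_3,h_4)$ with $h_2,h_3,h_4\in G$. Approximate the last three sections from the right. At the zeros of the approximating sections, $e-e^+$ tends to zero, by Step 2 and the continuity of $e^+$. In the limit, $e-e^+$ is non-negative on both heads. By Lemma 6, it vanishes on $N(h)$. This holds for all $h\in\mathcal H$, so $e$ agrees with $e^+$ on $\Sigma$. ∎

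**Lemma 8.** *The cone $\Sigma$ is a linear space.*

*Proof.* Cover $\overline G$ by finitely many of the neighborhoods in (U). Let $W$ be the sum of the spaces $N(u)$, where $u$ runs over the sections in the corresponding triples. Then $W$ is finite-dimensional, and (U) gives $N(h)\subset\Sigma+W$ for all $h\in G\cap\mathcal H$. A second application of (U) gives the same inclusion for all $h\in\mathcal H$.

Hence the linear space $S=\Sigma-\Sigma$ equals $\Sigma+(S\cap W)$. Write a basis of $S\cap W$ as $a_j-b_j$ with $a_j,b_j\in\Sigma$, and put $z=\sum_j(a_j+b_j)\in\Sigma$. Since $z\pm(a_j-b_j)\in\Sigma$, we have $S=\Sigma+\mathbb Rz$.

Suppose that $-z\notin\Sigma$. Then the functional $\rho z\mapsto\rho$ is non-negative on $\mathbb Rz\cap\Sigma$. As $S=\Sigma+\mathbb Rz$, the M. Riesz extension theorem extends it to a functional on $S$ that is non-negative on $\Sigma$. Any further linear extension to $\bigoplus_pN$ contradicts Lemma 7. So $-z\in\Sigma$, and $S=\Sigma$. ∎

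## 6. The Curves of Central Paths

We now have the converse to Theorem 1.

**Theorem 9.** *Let $X$ be a dividing real curve of genus $g$.*

*(a) The curve $X$ is isomorphic to the Zariski closure of a weighted central path in a polytope of dimension $7g+4$.*

*(b) Suppose that $X$ is defined over $\mathbb Q$ or, more generally, that it has a model over a totally real number field all of whose conjugates are dividing. Then $X$ is isomorphic to the Zariski closure of the ordinary central path of a linear program with real coefficients and no redundant inequality.*

*Proof.* For (a), take $K=\mathbb R$ and $C=X$, with $k=2g+1$. For (b), take $K=\mathbb Q$, and let $C$ be the given model regarded as a curve over $\mathbb Q$. Then $C_{\mathbb R}$ is the disjoint union of the conjugates, and one of them is $X$.

Choose finitely many admissible quadruples in $\mathcal H^4$ whose products span $V_4$. By Lemma 8, the negative of the sum of their vectors $r_1$ lies in $\Sigma$. This gives a linear relation with positive coefficients among finitely many vectors (5), including the chosen ones. Expanding the vectors $r_2$, we obtain the hypothesis of Lemma 3. In case (a), Riemann–Roch gives $\dim V_4=4k-g+1=7g+5$, and we are done.

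In case (b) we must make the coefficients rational. By (4), our relation is equivalent to the same relation among the tensors

$$\overline{h_1Q}\otimes(h_1Q)^{-1}\qquad\text{and}\qquad\sum_{h_1(p)=0}\overline{m_pQ}\otimes(m_pQ)^{-1},\qquad Q=h_2h_3h_4.$$

The space $T$ and the first tensor are defined over $\mathbb Q$. In the second, each summand depends only on the algebraic point $f(p)$, since $m_p$ is proportional to $f_0(p)f_1-f_1(p)f_0$. The Galois group permutes the zeros of $h_1$, so this sum is defined over $\mathbb Q$ too.

The space of linear relations among our finitely many tensors is therefore defined over $\mathbb Q$. It contains a positive vector, hence a positive rational vector. The second part of Lemma 3 completes the proof. ∎

**Corollary 10.** *In each genus, the smooth Zariski closures of ordinary central paths are dense in the moduli space of dividing real curves, with its Euclidean topology. In particular, such a closure can have genus $g$ and exactly $r$ real connected components if and only if $1\le r\le g+1$ and $r\equiv g+1\pmod 2$.*

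*Proof.* The dividing curves of genus at most one are $\mathbb P^1$ and the curves $y^2=x(x-1)(x-a)$ with $a>1$. Here we approximate $a$ by rational numbers.

For $g\ge2$, the Hilbert scheme of smooth tricanonical curves is smooth and geometrically irreducible over $\mathbb Q$, by [5]. Every real curve of genus $g$ gives a real point of it. The dividing curves form an open set of real points, because the topological type is locally constant. Applying (MB) to any non-empty open subset of this set yields a curve in that subset to which Theorem 9(b) applies.

The last assertion follows from Klein's list of the topological types of dividing curves; see [6]. ∎

The construction also reaches given plane curves by linear projection. The next statement covers every absolutely irreducible characteristic polynomial $\det(vI-B_0-uB_1)$ of a pencil of real symmetric matrices.

**Corollary 11.** *Let $F\in\mathbb R[u,v]$ be absolutely irreducible of total degree $d$ and contain the monomial $v^d$. Suppose that $F(u,\cdot)$ has only real roots for every real $u$. Then some linear map sends the Zariski closure of a weighted central path birationally onto the curve $F=0$. If $F$ has rational coefficients, the path can be taken to be an ordinary central path.*

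*Proof.* Let $C$ be the normalization of the projective curve, and write $u=u_1/u_0$ and $v=u_2/u_0$. The sections $u_0,u_1$ have no common zero. All but finitely many points of $u^{-1}(\mathbb P^1(\mathbb R))$ are real. This set has no isolated points, so it equals $C(\mathbb R)$, and $C$ is dividing.

Define real forms $f_0,f_1$ by $f_0+if_1=(u_0+iu_1)^j$ with $j$ large. Then $f=f_1/f_0$ has the properties in the first sentence of Lemma 2, and we use it in the proof of Theorem 9. The section $t_0=\operatorname{Im}(u_0+iu_1)^{4j}$ is divisible by $u_0$. So $ut_0$ and $vt_0$ lie in $V_4$. The linear map $y\mapsto(y(ut_0),y(vt_0))$ sends $y_p$ to $(u(p),v(p))$. ∎

Our proof gives no bound on the number of inequalities, and the central path it produces may be a short arc of the curve. Two questions remain open. We do not know whether the weights can be removed for every dividing real curve. Nor do we know whether, for a curve over $\mathbb Q$, the data $A,\mathbf b,\mathbf c$ can always be chosen rational.
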